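\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\mathbf{var}}
\newcommand{\pr}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Constants and Fluctuations in the Interpolation of Random Jets and Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ uniform points carrying random directions or derivatives, and let $N_n$ be the largest number of them that a smooth curve or surface interpolates. The order of magnitude of $N_n$ is known. We obtain two finer results. For directions in the unit square, and curves of length at most $a<\sqrt2$ and curvature at most $\kappa$, we show that $N_n=c_*a\sqrt\kappa\,(n/2\pi)^{1/4}+O_P(n^{1/8-\delta})$ for absolute constants $c_*,\delta>0$. The fluctuations are thus smaller than the square root of the mean by a power of $n$. For graphs of H\"older smoothness $\alpha$, of any dimension $k$ and any codimension, with derivatives prescribed up to any fixed order $r_0$, we show that the constant in front of the known rate tends to $e/(\pi^k\binom{k+r_0}{k})$ when $n\to\infty$ and then $\alpha\to\infty$.
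\end{abstract}

\section{Introduction}

In the contour detection experiments of \cite{FHH}, a subject looks at many short oriented segments and has to say whether some of them follow a smooth curve. Arias-Castro, Donoho, Huo and Tovey \cite{ADHT} turned this task into a testing problem, which Arias-Castro \cite{AC} extended to surfaces and to derivatives of higher order.

Fix $a,\kappa>0$. Let $\Gamma$ be the class of curves in $[0,1]^2$ of length at most $a$ whose unit tangent is $\kappa$-Lipschitz in arclength. A curve interpolates $(z,w)\in[0,1]^2\times\mathbb S^1$ if it passes through $z$ with unit tangent $w$. We are given $n$ such pairs.
\begin{itemize}
\item Under the {\it null hypothesis}, they are independent and uniform.
\item Under the {\it alternative hypothesis}, $n_1$ of them are replaced by pairs that an unknown curve in $\Gamma$ interpolates.
\end{itemize}
The test studied in \cite{ADHT,AC} rejects for large values of $N_n^\to(\Gamma)$, the largest number of pairs interpolated by one curve in $\Gamma$.

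Under the null hypothesis this statistic is of order $n^{1/4}$ \cite{ADHT}. To calibrate the test one needs its location and its spread, and both were left open. General concentration inequalities \cite{BLM} bound the variance by the mean, so the spread is at most of order $n^{1/8}$. We show that this exponent is too large.

\begin{theorem}\label{th:curve}
There are absolute constants $c_*,\delta>0$ with the following property. For all $\kappa>0$ and $a\in(0,\sqrt2)$ there is $c>0$ such that, under the null hypothesis and for $n$ large,
$$\pr{\left|N_n^\to(\Gamma)-c_*\,a\sqrt\kappa\,\Big(\frac n{2\pi}\Big)^{1/4}\right|>n^{1/8-\delta}}\le e^{-c\log^2n}.$$
In particular, $\var\,N_n^\to(\Gamma)=O(n^{1/4-2\delta})$.
\end{theorem}
The condition on $a$ says that a straight segment of length $a$ fits inside the square. It is not needed for deviations upwards. The proof does not give the values of $c_*$ and $\delta$.

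For increasing curves through unmarked points, the fluctuations are known from exact formulas \cite{BDJ}. No such formulas are available here. In first passage percolation, Benjamini, Kalai and Schramm \cite{BKS} improved the linear variance bound by a logarithm. Basu, Sidoravicius and Sly \cite{BSS1,BSS2} recently gained a power for a class of rotationally invariant metrics in the plane; see also Armstrong and Bou-Rabee \cite{AB}. These are the results closest to Theorem \ref{th:curve}, but they do not apply to it. The state of a curve here is a position together with a direction, the constraint is of second order, and the symmetries do not reduce a general pair of states to a straight one. We borrow the averaging over shifts from \cite{BKS} and the use of record scales from \cite{BSS1}. The gain comes from a branching property of the Hoeffding decomposition, suggested by Tsirelson's theory of the spectral sets of a noise \cite{Tsi}.

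Our second result holds in every dimension. For the H\"older classes of \cite{AC}, we identify the constant in front of the growth rate in the limit of high smoothness.

The paper is organized as follows. Section 2 describes the H\"older problem and states three theorems about it. These are proved in Sections 3, 4 and 5. Section 6 deduces Theorem \ref{th:curve} from the estimates of Section 5. The proofs of several lemmas are postponed to the Appendix.

\section{The Testing Problem for H\"older Graphs}

Let $1\le k<d$, $\alpha>1$ and $\beta>0$, and let $r$ be the largest integer smaller than $\alpha$. The class $\cH$ consists of the functions $f:[0,1]^k\to[0,1]^{d-k}$ with $\|f^{(\bs)}\|_\infty\le\beta$ for $|\bs|\le r$ and
$$\|f^{(\bs)}(x)-f^{(\bs)}(y)\|_\infty\le\beta\|x-y\|_\infty^{\alpha-r}\qquad\text{for }|\bs|=r.$$
Fix $0\le r_0\le r$ and let $\bS=\{\bs\in\mathbb N^k:|\bs|\le r_0\}$, so that $|\bS|=\binom{k+r_0}k$. The {\it jet} of $f$ at $x$ is $f^{(\bS)}(x)=(f^{(\bs)}(x):\bs\in\bS)$, and $f$ interpolates $(x,y)$ if $f^{(\bS)}(x)=y$. We are given $n$ such pairs.
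\begin{itemize}
\item Under the {\it null hypothesis}, they are independent with law $\mu$, the uniform law on $[0,1]^k\times[0,1]^{d-k}\times[-\beta,\beta]^{(d-k)(|\bS|-1)}$.
\item Under the {\it alternative hypothesis}, $n_1$ of them are replaced by pairs that an unknown $f\in\cH$ interpolates.
\end{itemize}
Let $N_n^{(r_0)}(\cH)$ be the largest number of pairs interpolated by one $f\in\cH$, and put
$$D=(d-k)\sum_{\bs\in\bS}(\alpha-|\bs|),\qquad\rho=\frac k{k+D}.$$
By \cite{ADHT,AC}, under the null hypothesis $N_n^{(r_0)}(\cH)$ lies between two unspecified multiples of $n^\rho$ with probability tending to one.

\begin{theorem}\label{th:ub}
Fix $k,d,r_0,\beta$ and $B>e/(\pi^k|\bS|)$. For every large enough $\alpha$, under the null hypothesis,
$$\pr{N_n^{(r_0)}(\cH)>B\,n^\rho}\to0,\qquad n\to\infty.$$
\end{theorem}

\begin{theorem}\label{th:lb}
Fix $k,d,r_0,\beta$ and $A<e/(\pi^k|\bS|)$. For every large enough $\alpha$, under the null hypothesis,
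$$\pr{N_n^{(r_0)}(\cH)<A\,n^\rho}\to0,\qquad n\to\infty.$$
\end{theorem}

\noindent{\bf Remark.} The limit depends neither on $d$ nor on $\beta$. Trigonometric polynomials with frequencies up to $n^{\rho/k}$ have about $n^\rho/\pi^k$ coefficients, and a jet imposes $|\bS|$ conditions on them. The further factor $e$ comes from the freedom to choose which observations to interpolate. The result is an analogue of the theorem of Bollob\'as and Winkler \cite{BW} on longest chains in high dimension.

\begin{theorem}\label{th:graph}
Let $k=1$, $d=2$, $\alpha=2$ and $r_0=1$, and let $c_*,\delta$ be as in Theorem \ref{th:curve}. For every $\beta>0$ there is $c>0$ such that, under the null hypothesis and for $n$ large,
$$\pr{\left|N_n^{(1)}(\cH)-c_*(\beta n/2)^{1/4}\right|>n^{1/8-\delta}}\le e^{-c\log^2n}.$$
\end{theorem}

\section{Proof of Theorem \ref{th:ub}}

In this section and the next, $\eta>0$ is small and fixed. Constants $C$ may depend on $k,d,r_0,\beta,\eta$, but not on $\alpha$ or $n$. We follow the covering argument of \cite{AC}, keeping track of $\alpha$. Define $\Omega$ by $\Omega^k=en^\rho$, and let $\Omega_i=\Omega e^{\eta i}$ for $i\in\bbZ$.

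Take a smooth $\phi$ with values in $[0,1]$, compactly supported in $(0,1)^k$ and equal to one on $[\vartheta,1-\vartheta]^k$. Let $g$ be the product of $\phi$ with one coordinate of some $f\in\cH$, extended periodically. By Leibniz's rule, the second differences of $\partial_j^rg$ with step $h$ in direction $j$ are at most $2\beta h^{\alpha-r}+O(h^{1+\alpha-r})$. This is at most $3\beta h^{\alpha-r}$ when $h$ is below a threshold that depends on $\alpha$ and $\phi$ but not on $f$.

We use the inequalities of Favard and Jackson \cite[Chapter 7]{DL}. For a periodic function $G$ of one variable, the uniform distance to the trigonometric polynomials with angular frequencies at most $\omega$ is bounded by an absolute constant times $\omega^{-r}\omega_2(G^{(r)},1/\omega)$. Here $\omega_2$ is the second modulus of smoothness.

Let $P_i$ be the tensor product of the de la Vall\'ee-Poussin operators that keep the frequencies up to $\Omega_i$ and remove those above $\Omega_{i+1}$. Its norm is at most $C$, and its range has dimension $M_i\le(\Omega_{i+1}/\pi+1)^k$. Applying the inequality above in each variable, we get
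\begin{equation}\label{eq:jackson}
\|g-P_ig\|_\infty\le C\,\Omega_i^{-\alpha}\qquad\text{whenever }\Omega_i\ge\Omega_*(\alpha,\phi).
\end{equation}

We build an $\Omega_i^{-\alpha}$-net for the functions $P_ig$ by induction on $i\le0$. At the first index with $\Omega_i\ge\Omega_*$, its size is bounded in $n$. Given the approximation of $P_{i-1}g$, by (\ref{eq:jackson}) the function $P_ig$ lies in a ball of radius $C\Omega_{i-1}^{-\alpha}$ in dimension $M_i$. That ball is covered by $(Ce^{\eta\alpha})^{M_i}$ balls of radius $\Omega_i^{-\alpha}$. We sum over $i$ and over the $d-k$ coordinates. For $n$ large, the logarithm of the size of the final net is at most
\begin{equation}\label{eq:entropy}
(d-k)\left(e^{2k\eta}\frac\alpha k+C\right)\frac{en^\rho}{\pi^k}.
\end{equation}

Let $t$ be the approximation of $P_0g$. Bernstein's inequality, applied to $P_0g-t$ and to each $P_{i+1}g-P_ig$ with $i\ge0$, gives $\|(g-t)^{(\bs)}\|_\infty\le C\Omega^{|\bs|-\alpha}$ for $\bs\in\bS$. So over $[\vartheta,1-\vartheta]^k$ the jets of $f$ lie in a set of $\mu$-measure at most $C\Omega^{-D}$ determined by the net.

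The number of observations in such a set is binomial with mean at most $Ce^{-D/k}n^\rho$. Take $b=e^{1+3k\eta}/(\pi^k|\bS|)$. Since $D\ge(d-k)|\bS|\alpha-C$, this number exceeds $bn^\rho$ with probability at most
$$\left(Ce^{-D/k}\right)^{bn^\rho}\le\exp\left(-(d-k)\Big(e^{3k\eta}\frac\alpha k-C\Big)\frac{en^\rho}{\pi^k}\right).$$
This beats (\ref{eq:entropy}) once $\alpha$ exceeds a bound that does not depend on $\vartheta$.

Fix such an $\alpha$, and cover the boundary layer by $O(\vartheta^{1-k})$ cubes of side $\vartheta$. On each cube, subtract a Taylor polynomial, rescale, and apply the Kolmogorov--Tikhomirov bound in the form of \cite[Lemma 3.1]{AC}. This gives a net with accuracy $\Omega^{|\bs|-\alpha}$ for each $\bs\in\bS$, whose size has logarithm at most $C_\alpha(\vartheta\Omega)^k+O(\log\Omega)$. By the same union bound, with probability tending to one no $f\in\cH$ interpolates more than $C'_\alpha\vartheta n^\rho$ observations over the layer. The theorem follows by choosing $\eta$ small, then $\alpha$ large, then $\vartheta$ small.

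\section{Proof of Theorem \ref{th:lb}}

We construct a random set of interpolated pairs whose marginal densities are all small, and deduce that the sample contains most of some such set.

Fix $L$ with $L^{-1}\sum_{l\le L}\log(l/L)\le-(1-\eta)$, and let $\omega_l=(l/L)^{1/k}$. A bounded function on $\bbR^k$ has {\it type} $\omega$ if its Fourier transform is supported in $[-\omega,\omega]^k$. In that case $\|g^{(\bs)}\|_\infty\le\omega^{|\bs|}\|g\|_\infty$ for all $\bs$, by Bernstein's inequality.

\begin{lemma}\label{lem:hermite}
There are $\vartheta>0$ and periodic sets $G_1,\dots,G_L\subset\bbR^k$, each of density at least $(1-\eta)/(L\pi^k|\bS|)$, as follows. The cubes of side $\vartheta$ centered at their points are disjoint. Take finitely many points from any $l$ of the sets, and move each within its cube. Then any jets with entries in $[-1,1]$ at the resulting points are attained by a real function of type $\omega_l$ bounded by $C$, which depends measurably on these data.
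\end{lemma}
Lemma \ref{lem:hermite} is proved in Appendix \ref{app:hermite}. The next lemma is a continuous form of the spread lemma, and its proof follows \cite{MNSZ}.

\begin{lemma}\label{lem:spread}
Let $Z=(Z_1,\dots,Z_m)$ be a random element of a Borel set $\mathcal Z$, with the $Z_i$ ranging over disjoint sets. Suppose that each marginal $(Z_i)_{i\in J}$ has density at most $(\theta n)^{|J|}$ with respect to $\mu^{\otimes J}$, where $\theta\le8^{-1/\eta}$. Then, with probability at least $1-2^{1-m}$, a Poisson process $\Xi$ of intensity $n\mu$ contains at least $(1-\eta)m$ entries of some element of $\mathcal Z$.
\end{lemma}
{\it Proof of Lemma \ref{lem:spread}.}
Let $h$ be a density of $Z$ vanishing outside $\mathcal Z$. Let $W(\xi)=n^{-m}\sum h(z)$, the sum being over the $m$-tuples $z$ of distinct points of $\xi$. Take $Z$ independent of $\Xi$. By Mecke's formula, $W$ is the density of the law of $\Xi\cup Z$ with respect to that of $\Xi$. Hence $\pr{W(\Xi\cup Z)<2^{-m}}\le2^{-m}$.

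By the same formula, the tuples that agree with $Z$ exactly on $J$ contribute at most $\theta^{|J|}$ to $\E W(\Xi\cup Z)$. Those with $|J|\ge\eta m$ contribute at most $4^{-m}$ in expectation, and so less than $2^{-m}$ with probability at least $1-2^{-m}$. Outside the two exceptional events, some tuple with $h(z)>0$ uses fewer than $\eta m$ points of $Z$. \qed

Now define $\Omega$ by $\Omega^k=e^{1-2\eta}n^\rho$. Number from $1$ to $m$ the cubes of Lemma \ref{lem:hermite} that lie in $[0,\Omega]^k$, so that
$$m\ge(1-\eta-o(1))\,\frac{e^{1-2\eta}}{\pi^k|\bS|}\,n^\rho.$$
Say that $i$ has color $l$ if its cube is centered in $G_l$. Choose the $X_i$ independently, with $\Omega X_i$ uniform in the $i$th cube.

For each permutation $\tau$ of the colors and each $l\le L$, Lemma \ref{lem:hermite} provides $g_{\tau,l}:\bbR^k\to\bbR^{d-k}$, of type $\omega_l$ and bounded by $C$, with the following jets at the points $\Omega X_i$. They vanish for the colors $\tau(1),\dots,\tau(l-1)$. For the color $\tau(l)$ their entries are uniform in $[-1,1]$, independently of each other and of everything else. Put
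$$f(x)=\tfrac12\min(1,\beta)\,(1,\dots,1)+c\sum_{\tau,l}(\omega_l\Omega)^{-\alpha}g_{\tau,l}(\Omega x).$$
Over a distance $h$, a derivative of order $r$ of one term varies by at most
$$C(\omega_l\Omega)^{r-\alpha}\min(1,\omega_l\Omega h)\le Ch^{\alpha-r}.$$
Its derivatives of order at most $r$ tend to zero as $n\to\infty$. So $f\in\cH$ for $n$ large, with a constant $c>0$ that does not depend on $\alpha$. Let $Z_i=(X_i,f^{(\bS)}(X_i))$.

Fix $J\subset\{1,\dots,m\}$. Choose $\tau$ so that the number $j_l$ of elements of $J$ with color $\tau(l)$ is nonincreasing in $l$. Condition on the $X_i$ and on the functions attached to the other permutations, and reveal $g_{\tau,1},g_{\tau,2},\dots$ in turn. The jets of $f$ at color $\tau(l)$ do not involve $g_{\tau,l'}$ for $l'>l$. Given the earlier functions, their entries of index $\bs$ are independent and uniform on intervals of length $2c(\omega_l\Omega)^{-\alpha}\Omega^{|\bs|}$. Hence $(Z_i)_{i\in J}$ has density at most
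$$\left(C\Omega^{k+D}\right)^{|J|}\prod_l\omega_l^{(d-k)|\bS|\alpha j_l}.$$
Since $\omega_l$ increases and $j_l$ does not, Chebyshev's sum inequality gives
$$\sum_lj_l\log\omega_l\le\frac{|J|}L\sum_l\log\omega_l\le-\frac{(1-\eta)|J|}k.$$
Also $\Omega^{k+D}\le en\exp((1-2\eta)(d-k)|\bS|\alpha/k)$. The density is therefore at most $(Ce^{-\eta\alpha/k}n)^{|J|}$.

For $\alpha$ large, Lemma \ref{lem:spread} applies with $n/2$ in place of $n$ and with $\mathcal Z$ the closed set of tuples interpolated by a member of $\cH$. Our sample can be coupled to contain a Poisson process of intensity $n\mu/2$ with probability tending to one. Thus $N_n^{(r_0)}(\cH)\ge(1-\eta)m$ with probability tending to one, and $\eta$ was arbitrary.

\section{Proof of Theorem \ref{th:graph}}

Notation is refreshed from here on. Until Section \ref{sec:end}, the constants $c,C$ are absolute. For a random variable $Y$ we write $\|Y\|=\inf\{t>0:\E e^{|Y|/t}\le2\}$. Then $\E|Y|\le\|Y\|$, and the maximum of $M$ variables of norm at most $t$ has norm at most $Ct\log(2M)$.

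\subsection{A Poisson model}

Let $\Pi$ be a Poisson process of unit intensity in $\bbR^3$, with coordinates $(x,y,p)$. A {\it path} is a function $f$ on a compact interval $I_f$ with a $1$-Lipschitz derivative. Its {\it state} at $x$ is $(x,f(x),f'(x))$. Let $N(f)$ be the number of its states in $\Pi$, the initial one excluded, and let $\Delta_f$ be the increment of $f'$ over $I_f$.

Let $T(u,v)$ be the maximum of $N(f)$ over paths from $u$ to $v$, or $-\infty$ if there is none. Maximizers are called {\it geodesics}, and are chosen measurably when needed. The {\it duration} of $(u,v)$ is the difference of the first coordinates. Put $T_r=T(0,(r,0,0))$.

Translating $x$, adding an affine function to $f$, and replacing $f$ by $-f$ are symmetries of the model. So is the {\it boost}
$$\tilde x=x\cosh\theta-p\sinh\theta,\qquad\tilde p=p\cosh\theta-x\sinh\theta,\qquad\tilde y=y+\tfrac12(\tilde x\tilde p-xp),$$
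which preserves volume, the form $dy-p\,dx$ and the cone $|dp|\le dx$. We note two consequences.
\begin{itemize}
\item[(P)] If $(u,v)$ has duration $r$ and is joined by a parabola with $f''=b$, $|b|<1$, then $T(u,v)$ has the law of $T_{r\sqrt{1-b^2}}$.
\item[(F)] For any pair $(u,v)$ of duration $r$, $T_{4r}$ dominates a sum of four independent copies of $T(u,v)$.
\end{itemize}
For (P), take $\tanh\theta=b$. For (F), concatenate four copies of $f''$ with signs $+,-,-,+$. The result has integral zero and first moment zero, so it leads from $0$ to $(4r,0,0)$.

By superadditivity, $\E T_r/r$ tends to $c_*=\sup_r\E T_r/r$. This defines $c_*$. Put
$$Q(r)=\|(c_*r-T_r)_+\|.$$

\begin{lemma}\label{lem:apriori}
We have $0<c_*<\infty$ and $Q(r)\le C\min(r,r^{3/5})$.
\end{lemma}
Lemma \ref{lem:apriori} is proved in Appendix \ref{app:apriori}. Our main task is to improve it.

\begin{theorem}\label{th:main}
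There is $\chi\in[2/5,1/2)$ such that $Q(r)\le Cr^\chi$ for all $r>0$.
\end{theorem}

\subsection{Rescaling}

For $\chi\in[2/5,1/2]$ let $\varphi(s)=\max(s^\chi,s^{2/3})$, an increasing and submultiplicative function. A {\it scale} is a triple $(R,\sigma,\chi)$ with $\sigma\ge1$ and
$$Q(Rs)\le2\sigma\varphi(s)\qquad\text{for all }s>0.$$
Given a scale, define $\Lambda$ by $2\Lambda^2=c_*R/\sigma$ and pass to the coordinates $(x/R,\Lambda y/R^2,\Lambda p/R)$. Paths now satisfy $|f''|\le\Lambda$. Put
$$H(f)=N(f)/\sigma-2\Lambda^2|I_f|,$$
and define $H(u,v)$ and $H_s$ by maximizing as before. Then $\E H_s\le0$. Suppose that $(u,v)$ has duration $s$ and is joined by a parabola with $f''=b$, $|b|<\Lambda$. Then (P) and the inequality $2-2\sqrt{1-z}\le z+z^2$ give
\begin{equation}\label{eq:parabola}
H(u,v)\ge-s(b^2+b^4/\Lambda^2)-Y,\qquad\|Y\|\le2\varphi(s).
\end{equation}

The next three lemmas hold for every scale and are proved in Appendix \ref{app:uniform}. They remain true after translating $x$ and adding an affine function.

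\begin{lemma}\label{lem:lower}
Let $t,b>0$ and $|\lambda|+Cb\le\Lambda$. There is a variable $Z$ with $\|Z\|\le C\varphi(t)$ as follows. Let $g$ be any $C^2$ function on a subinterval of $[0,t]$ with $|g''|\le b$, $|g'|\le bt$ and $|g|\le bt^2$. If $u,v$ are the end states of $f=g+\lambda x^2/2$, then
$$H(u,v)\ge-\int(f'')^2-C(b^2+\lambda^4/\Lambda^2)\,t-Z.$$
\end{lemma}

\begin{lemma}\label{lem:upper}
Let $s\le1$ satisfy $\varphi(s)\le2\sqrt s$, $\sigma\sqrt s\ge1$ and $\Lambda s^{1/4}\ge C$. Let $1\le A\le6\Lambda s^{1/4}$ and $|\lambda|\le\min(\Lambda,As^{-1/4})$. Let $X$ be the supremum of $H(f)+2\lambda\Delta_f-\lambda^2|I_f|$ over the paths with $I_f\subset[0,s]$, $|f'|\le As^{3/4}$ and $|f|\le As^{7/4}$. Then $\|X\|\le CA\sqrt s$.
\end{lemma}

\begin{lemma}\label{lem:confine}
Let $\Lambda\ge C$ and $4\le A\le\Lambda$. With probability at least $1-Ce^{-cA}$, the following holds for every path with $I_f\subset[0,1]$ whose initial state has $|y|,|p|\le1$. If $\sup|f'|\le A$, then $H(f)\le A^2/8$. Otherwise $H(f)\le-\sup|f'|^2/16$.
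\end{lemma}
By (\ref{eq:parabola}) and Lemma \ref{lem:confine}, for each $s\le1$ all geodesics for $H_s$ satisfy $|f'|\le A$, with probability at least $1-Ce^{-cA}$.

\subsection{Critical sequences}

A sequence of scales is {\it critical} if $\chi\to1/2$, $\sigma\to\infty$ and $\Lambda\to\infty$. In that case the sequences $(tR,\sigma,\chi)$ and $(MR,M^{2/3}\sigma,\chi)$ are also critical, for fixed $t\le1\le M$. We show that $H_1$ has neither fluctuations nor a deficit along a critical sequence.

For a large integer $\ell$, put
$$j_*=\lceil\log_2\ell\rceil,\qquad s_*=\ell^{-7j_*},\qquad A=(\log\ell)^6.$$

\begin{lemma}\label{lem:good}
Let $C_0=12^3$. For each large $\ell$, far enough along a critical sequence, with probability at least $1-s_*^{10}$ the following hold for all $s\in[s_*,1]$.
\begin{itemize}
\item[(a)] Every geodesic $f$ for $H_1$ satisfies $|f|,|f'|\le A$. On each interval $J$ of length $s$, $\osc_Jf'\le C_0As^{3/4}$ and $H(f|_J)\le A^2\sqrt s$.
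\item[(b)] Let $u=(x,y,p)$ and $v=(x+s,y',p')$, with $[x,x+s]\subset[0,1]$ and $|y|,|p|\le2A$. If $|p'-p|\le2C_0As^{3/4}$ and $|y'-y-ps|\le2C_0As^{7/4}$, then $H(u,v)\ge-CA^2\sqrt s$.
\end{itemize}
\end{lemma}
Lemma \ref{lem:good} is proved in Appendix \ref{app:good}. We call a configuration {\it good} if it satisfies (a) and (b).

\begin{lemma}\label{lem:variance}
Along a critical sequence, $\var(\arctan H_1)\to0$.
\end{lemma}
{\it Proof of Lemma \ref{lem:variance}.}
Let $F=\arctan H_1$, and let $\Pi_J$ be the part of $\Pi$ with $x\in J$. Each modified configuration below has the law of $\Pi$, so it is good with probability at least $1-s_*^{10}$. Suppose two good configurations differ only over an interval $J$ of length $s\ge s_*$. We can keep a geodesic of one outside $J$ and reconnect it over $J$ in the other. Hence
\begin{equation}\label{eq:resample}
\text{their values of $F$ differ by at most $CA^2\sqrt s$.}
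\end{equation}

{\it Step 1: branching.} For $0\le j\le j_*$, cut $(0,1]$ into intervals of length $\ell^{-7j}$, said to be of level $j$. Let $F=\sum_{\mathcal A}F_{\mathcal A}$ be the Hoeffding decomposition, indexed by sets $\mathcal A$ of intervals of level $j_*$. Let $n_j(\mathcal A)$ be the number of intervals of level $j$ that meet $\mathcal A$, and put
$$V_j=\sum_{\mathcal A}n_j(\mathcal A)\,\E F_{\mathcal A}^2=\sum_{J\text{ of level }j}\E\,\var(F\mid\Pi_{J^c}).$$
Then $V_0=\var F$, and $V_{j_*}\le CA^4$ by (\ref{eq:resample}).

For an interval $I$ of level $j<j_*$, with children $J$, define
$$U_I(F)=\sum_{J\subset I}\E\left(\E[F\mid\Pi_{I^c},\Pi_J]-\E[F\mid\Pi_{I^c}]\right)^2.$$
This is the sum of $\E F_{\mathcal A}^2$ over the sets $\mathcal A$ that meet exactly one child of $I$. In particular $U_I^{1/2}$ is a seminorm dominated by the $L^2$ norm. Any other set that meets $I$ meets at least two children, so
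\begin{equation}\label{eq:branch}
2V_j\le V_{j+1}+\sum_{I\text{ of level }j}U_I(F).
\end{equation}
We will prove that $U_I(F)\le CA^6|I|/\ell$. Iterating (\ref{eq:branch}) then gives
$$\var F\le C2^{-j_*}A^4+CA^6/\ell\le CA^6/\ell$$
far enough along the sequence. Letting $\ell\to\infty$ proves the lemma.

{\it Step 2: averaging.} Let $s=\ell^{-7}|I|$ be the length of a child, and let $w=(\ell s)^{3/4}$. For $1\le i\le\ell$ put $h_i(x)=iw(x-\inf I)$. Let $\tau_i\Pi$ be obtained by adding $(0,h_i(x),iw)$ to each point of $\Pi_I$. With $s'=|I|/\ell^2=\ell^5s$, we have $|h_i'|\le(s')^{3/4}$ and $|h_i|\le(s')^{7/4}$ on $I$.

Suppose $\Pi$ and $\tau_i\Pi$ are good, and let $f$ be a geodesic in $\Pi$. Use $f$ outside $I$, and $f+h_i$ on $I$ minus its two end intervals of length $s'$. Reconnect on these two intervals by (b). This gives $H_1(\tau_i\Pi)\ge H_1(\Pi)-CA^2\sqrt{s'}$, and the reverse inequality is obtained in the same way. So $\bar F=\ell^{-1}\sum_iF(\tau_i\Pi)$ satisfies
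$$\E(F-\bar F)^2\le CA^4|I|/\ell^2.$$
It remains to bound $U_I(\bar F)$.

{\it Step 3: one child does not locate the geodesic.} Let $\iota$ be uniform in $\{1,\dots,\ell\}$ and independent of $\Pi$. Let $f$ be the geodesic for $H_1$ in $\tau_\iota\Pi$. Define the {\it class} of a slope $p$ as $\lfloor p/w\rfloor$ modulo $\ell$. Split $I$ into groups of $\ell$ consecutive children, and fix one group $I'$.

Let $E_z$ be the event that $f'-\iota w$ takes a value of class $z$ on $I'$, and let $\nu$ be the number of these events that occur. Then $\nu\le\ell$ always, and $\nu\le CA$ if $\tau_\iota\Pi$ is good. Hence $\E\nu^2\le CA^2$. Since $\iota$ is independent of $\tau_\iota\Pi$,
$$\mathbf P(E_z\mid\Pi_{I^c})=\E[\nu\mid\Pi_{I^c}]/\ell.$$
Put $p_{J,z}=\mathbf P(E_z\mid\Pi_{I^c},\Pi_J)$. The $\Pi_J$ are independent, so Bessel's inequality gives $\sum_{J\subset I'}\var(p_{J,z}\mid\Pi_{I^c})\le\mathbf P(E_z\mid\Pi_{I^c})$. Therefore
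\begin{equation}\label{eq:bessel}
\sum_{J\subset I'}\sum_z\E p_{J,z}^2\le\E\nu^2+\E\nu\le CA^2.
\end{equation}

{\it Step 4: resampling one class.} Fix $J\subset I'$ and let
$$g=\E[\bar F\mid\Pi_{I^c},\Pi_J]=\E[F(\tau_\iota\Pi)\mid\Pi_{I^c},\Pi_J].$$
The classes split $\Pi_J$ into $\ell$ independent parts. Resampling the part of class $z$ turns $\Pi$ into $\Pi^z$ and $g$ into $g^z$. Outside $E_z$ the geodesic uses none of the removed points, so $F(\tau_\iota\Pi)\le F(\tau_\iota\Pi^z)$. On $E_z$ we use (\ref{eq:resample}), unless one of the two configurations is not good. Taking conditional expectations, and recalling that $F$ is bounded, we obtain
$$\E(g-g^z)_+^2\le CA^4s\,\E p_{J,z}^2+Cs_*^{10}.$$
By the Efron--Stein inequality, the term of $U_I(\bar F)$ indexed by $J$ is at most $\sum_z\E(g-g^z)_+^2$. By (\ref{eq:bessel}), each group then contributes at most $CA^6s$. There are $|I|/(\ell s)$ groups, so $U_I(\bar F)\le CA^6|I|/\ell$. \qed

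\begin{lemma}\label{lem:mean}
Along a critical sequence, $(-H_1)_+\to0$ in probability.
\end{lemma}
{\it Proof of Lemma \ref{lem:mean}.}
From $\E H_1\le0$ and (\ref{eq:parabola}) we get $\E|H_1|\le4$. By Lemma \ref{lem:variance} we may pass to a subsequence along which $H_1$ tends in probability to a constant $h$. We must show that $h\ge0$. By (F), for each fixed pair $(u,v)$ of duration $1/4$ and each $\eps>0$,
\begin{equation}\label{eq:quarter}
\pr{H(u,v)>h/4+\eps}^4\le\pr{H_1>h+4\eps}\to0.
\end{equation}

Fix an integer $M$ and a small $\eta>0$, and let $s=1/4-2\eta$. Apply (\ref{eq:parabola}) and Lemma \ref{lem:confine} at the scale $(MR,M^{2/3}\sigma,\chi)$. With probability at least $3/4$, we have $H_{Ms}\ge-CM^{2/3}$ and a geodesic $f$ for $H_{Ms}$ satisfies $|f|,|f'|\le K$. Here $K$ depends only on $M$.

Cut $f$ into $M$ pieces of duration $s$. For a piece from $u$ to $v$, round $(y,p)$ at both ends to $\eta^2\bbZ\times\eta\bbZ$. Continue the rounded states along straight lines for a time $\eta$, backwards and forwards respectively, to get $u_-$ and $v_+$. Apply Lemma \ref{lem:lower} with $t=\eta$, $\lambda=0$ and $b=C$, and take a union bound over the grid. With probability at least $3/4$, all the values $H(u_-,u)$ and $H(v,v_+)$ exceed $-C\eta^{2/5}\log(MK/\eta)$. This is larger than $-\eps$ for $\eta$ small.

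Thus $H(u,v)\le H(u_-,v_+)+2\eps$. There are finitely many pairs $(u_-,v_+)$, each of duration $1/4$. So (\ref{eq:quarter}) yields $-CM^{2/3}\le M(h/4+3\eps)$. Let $\eps\to0$ and $M\to\infty$. \qed

\noindent{\it Proof of Theorem \ref{th:main}.}
Suppose that $Q(r)/r^\chi$ is unbounded for every $\chi\in[2/5,1/2)$. Fix such a $\chi$ and let
$$W(\varrho)=\sup_{r>0}\frac{Q(r)}{\varrho^\chi\varphi(r/\varrho)}.$$
This is finite by Lemma \ref{lem:apriori}, and tends to infinity with $\varrho$. Choose $R$ at which the ratio is at least $W(\varrho)/2$. Submultiplicativity gives $Q(Rs)\le2Q(R)\varphi(s)$ for all $s$. Also $Q(R)\ge W(\varrho)R^\chi/2$, so $R$ and $Q(R)$ tend to infinity with $\varrho$, while $R/Q(R)\ge cR^{2/5}$. Letting $\chi\to1/2$, we obtain a critical sequence with $\sigma=Q(R)$.

Let $t=1/64$ and $Y=(-H_t)_+$, so that $\|Y\|\le2t^{2/5}$. By Lemma \ref{lem:mean}, applied to $(tR,\sigma,\chi)$, we have $Y\to0$ in probability. Let $b=4t^{2/5}<1$. The variables $e^{Y/b}$ are bounded in $L^2$, so $\E e^{Y/b}\to1$. Now $(-H_1)_+$ is at most a sum of $64$ independent copies of $Y$. Hence eventually $Q(R)\le b\sigma<Q(R)$, a contradiction. \qed

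\subsection{End of the proof}\label{sec:end}

Let $\chi$ be as in Theorem \ref{th:main}, and fix $0<\delta<1/8-\chi/4$. We return to the original units.

\begin{lemma}\label{lem:final}
Let $\kappa$ and $t$ range over a compact subset of $(0,\infty)$. Consider a Poisson process of intensity $\zeta$ in $\bbR^3$, and paths with $|f''|\le\kappa$. Put $e_\zeta=\zeta^{\chi/4}\log^5\zeta$. For $\zeta$ large, the following hold with probability at least $1-e^{-c\log^2\zeta}$.
\begin{itemize}
\item[(i)] Every path with $I_f\subset[0,t]$ and initial $|y|,|p|\le\zeta$ satisfies
$$N(f)\le c_*\sqrt\kappa\,\zeta^{1/4}\left(|I_f|-\frac{(\osc f')^2}{128\,\kappa^2t}\right)+e_\zeta.$$
\item[(ii)] Some path from $0$ to $(t,0,0)$ has $N(f)\ge c_*\sqrt\kappa\,\zeta^{1/4}t-e_\zeta$ and $\sup|f'|^2\le Ce_\zeta\zeta^{-1/4}$.
\end{itemize}
\end{lemma}
{\it Proof of Lemma \ref{lem:final}.}
Let $u=\sqrt\kappa\,\zeta^{1/4}$. The map $(x,y,p)\mapsto(ux,u^2y/\kappa,up/\kappa)$ reduces the problem to unit intensity and $|f''|\le1$. By Theorem \ref{th:main}, $R=ut$ and $\sigma=CR^\chi$ define a scale. In it, slopes are multiplied by $\Lambda/(\kappa t)$.

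Apply Lemma \ref{lem:confine} with $A=\log^2R$, after subtracting each of polynomially many affine functions. This gives $H(f)\le A^2-(\osc f')^2/64$ in rescaled units, which implies (i). The count in (ii) follows from Theorem \ref{th:main}, and the bound on $f'$ then follows from (i). \qed

A sample of size $n$ can be placed between Poisson samples of means $n\pm n^{2/3}$, except with probability $e^{-cn^{1/3}}$. Our statistics are monotone in the sample, and this change alters the main terms by $o(1)$. We may therefore assume, here and in Section 6, that the sample is Poisson with mean $n$.

Take $\kappa=\beta$, $t=1$ and $\zeta=n/(2\beta)$, and extend the process to $\bbR^3$. Part (i) gives the upper bound in Theorem \ref{th:graph}. The path in (ii), raised by $\frac12\min(1,\beta)$, belongs to $\cH$ and gives the lower bound.

\section{Proof of Theorem \ref{th:curve}}

Let $\zeta=n/(2\pi)$. Take an orthonormal frame centered in the square, and describe each direction that points forward by its slope $p$. These observations form a Poisson process of intensity $\zeta/(1+p^2)$ over the square. It is contained in a process of intensity $\zeta$.

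{\it Upper bound.} Let $t=1/(50\kappa)$. With the required probability, Lemma \ref{lem:final}(i) holds simultaneously in $n$ equally spaced frames, for all curvature bounds $\kappa'\in[\kappa,2\kappa]\cap n^{-1}\bbZ$, and on all windows $[jt,(j+2)t]$ that meet the square.

Cut a curve in $\Gamma$ into at most $\lceil a/t\rceil$ arcs of length at most $t$. Consider an arc of length $l$ whose tangent angle has oscillation $\vartheta$, so that $\vartheta\le1/50$. In one of the frames, the tangent stays within an angle $\vartheta+2\pi/n$ of the axis. There the arc is the graph of a function $f$ with $|I_f|\le l$, $\osc f'\ge\vartheta$ and $|f''|\le\kappa'$, where $\kappa'\le\kappa(1+2\vartheta^2)+O(1/n)$. The number of observations on the arc is thus at most
$$c_*\sqrt\kappa\,\zeta^{1/4}\left(l+\vartheta^2t-\frac{\vartheta^2}{1024\,\kappa^2t}\right)+2e_\zeta\le c_*\sqrt\kappa\,\zeta^{1/4}l+2e_\zeta.$$
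Summing over the arcs gives the upper bound, for every $a$.

{\it Lower bound.} Since $a<\sqrt2$, there is a segment of length $a$ in the interior of the square. Use it as the $x$-axis, and let $\eps=e_\zeta\zeta^{-1/4}\log\zeta$. Thin the observations with $p^2\le\eps$ to intensity $\zeta/(1+\eps)$, and complete them to a homogeneous process in $\bbR^3$.

Apply Lemma \ref{lem:final}(ii) with $t=a/(1+\eps)$. The resulting path has $(f')^2\le\eps$. Its graph therefore stays in the square and meets only true observations. It has length at most $a$ and curvature at most $\kappa$. It interpolates at least $c_*a\sqrt\kappa\,\zeta^{1/4}-O(e_\zeta\log\zeta)$ observations, which proves the lower bound.

The variance bound follows because $0\le N_n^\to(\Gamma)\le n$.

\appendix

\section{Proof of Lemma \ref{lem:hermite}}\label{app:hermite}

We start with an elementary approximate form of the theorem of Alexander and Hirschowitz \cite{AH}. Let $V$ be a space of $P$-periodic trigonometric polynomials of degree at most $q$ in each variable, with $\dim V>r_0(2q+1)^{k-1}$. We claim that the jet map $V\to\bbR^{\bS}$ is onto at some point.

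Complexify $V$, and let $\mathcal N$ be the set of lexicographically leading frequencies of its elements. Then $|\mathcal N|=\dim V$. By the Schwartz--Zippel lemma, no nonzero polynomial of degree at most $r_0$ vanishes on $\mathcal N$. So there are $\xi_1,\dots,\xi_{|\bS|}\in\mathcal N$ with $\det(\xi_i^{\bs})\ne0$. Let $v_i$ be corresponding elements. The leading coefficient of $\det(v_i^{(\bs)})$ is a nonzero multiple of $\det(\xi_i^{\bs})$, which proves the claim.

Apply the claim repeatedly to the polynomials whose jets vanish at the points already chosen. We find that jets can be prescribed freely at some $m$ points whenever
$$|\bS|m\le(2q+1)^k-r_0(2q+1)^{k-1}.$$
By analyticity, this holds for almost every choice of the $m$ points.

Let $q_l=\lfloor P\omega_l/2\pi\rfloor-r_0-2$ and $m_0=\lceil(1-\eta)P^k/(L\pi^k|\bS|)\rceil$. For $P$ large, the condition holds with $q=q_l$ and $m=lm_0$ for every $l\le L$. Choose $Lm_0$ generic points modulo $P$, and divide them equally among $G_1,\dots,G_L$.

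Let $x_0$ belong to a union of $l$ of these sets, and put
$$\psi(x)=\prod_{j=1}^k\left(\frac{\sin\pi x_j}{\pi x_j}\right)^{r_0+2}.$$
We can choose $t$ of degree $q_l$ so that $t(x)\psi((x-x_0)/P)$ has a given jet at $x_0$ and zero jets at the other points of the union. Indeed, $t$ takes care of the other residues modulo $P$, and $\psi$ of the translates of $x_0$. This function has type $\omega_l$ and decays like $\prod_j(1+|x_j-x_{0,j}|)^{-2}$. Summing over $x_0$ gives a linear interpolation operator of norm at most $C$ for the supremum norms.

Now evaluate the jets of the interpolant at the moved points. By Bernstein's inequality, the resulting linear map is within $C\vartheta$ of the identity. For $\vartheta$ small it is inverted by a Neumann series, and the cubes are disjoint. \qed

\section{Proof of Lemma \ref{lem:apriori}}\label{app:apriori}

Here and below we use two ways of joining $(x,y,p)$ to $(x+h,\,y+ph+h^2b_0,\,p+hb_1)$. One consists of two parabolic arcs of equal duration, with second derivatives $4b_0-b_1$ and $3b_1-4b_0$. The other is the cubic, whose second derivative is at most $10\max(|b_0|,|b_1|)$ in absolute value.

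Let $Y$ be the size of the largest subset of a finite Poisson process that has a given hereditary property. Then
\begin{equation}\label{eq:blm}
\E e^{\theta Y}\le\exp\left((e^\theta-1)\E Y\right),\qquad\theta\in\bbR.
\end{equation}
This is proved in \cite{BLM} for independent points, and extends by binomial approximation. The rest is a version of Alexander's argument \cite{Ale}.

Clearly $0<\E T_r<\infty$. Let $r\ge2$. At each time $ir$, tile the $(y,p)$-plane by squares of side $1/4$. From one square, at most $Cr^3$ squares can be reached at the next time. For two consecutive squares, let $Y$ be the maximum of $N(f)$ over paths between them.

Continue the two centers along straight lines for a unit time, backwards and forwards. The states obtained can be joined to every point of the respective squares by two arcs. So (F) gives $\E Y\le\E T_{4r+8}/4$. By independence and (\ref{eq:blm}), for $\theta>0$,
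$$\E e^{\theta T_{Mr}}\le\left[Cr^3\exp\left((e^\theta-1)\E T_{4r+8}/4\right)\right]^M.$$
Using Jensen's inequality and letting $M\to\infty$, we get
$$\theta c_*r\le\log(Cr^3)+(e^\theta-1)\E T_{4r+8}/4.$$
Hence $c_*<\infty$. The choice $\theta=r^{-1/2}$ gives $\E T_r\ge c_*r-C\sqrt r\log r$ for $r$ large. By (\ref{eq:blm}) with $\theta<0$, we have $\|(\E T_r-T_r)_+\|\le C\sqrt r$. Finally $Q(r)\le Cr$ because $T_r\ge0$. \qed

\section{Uniform Bounds at a Given Scale}\label{app:uniform}

{\it Proof of Lemma \ref{lem:lower}.}
Tile the interior of the domain of $g$ by the maximal dyadic subintervals of $[0,t]$ whose triples lie in that domain. Neighboring intervals have comparable lengths, and there are at most $C$ intervals of each length. At the common endpoint of two of them, round $(g,g')$ to $bh^2\bbZ\times bh\bbZ$, where $h$ is the smaller length. Join consecutive rounded states by two parabolic arcs.

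This produces $\tilde g$ with $|\tilde g''|\le Cb$ and the same end states as $g$. So $\tilde f=\tilde g+\lambda x^2/2$ is a path from $u$ to $v$. Replace each of its arcs by a geodesic and apply (\ref{eq:parabola}).

As $g$ varies, at most $C2^{7j}$ different arcs arise from intervals of length $2^{-j}t$. The largest of their variables $Y$ has norm at most $C(j+1)2^{-2j/5}\varphi(t)$. Summing over $j$ gives
$$H(u,v)\ge-\int\left((\tilde f'')^2+(\tilde f'')^4/\Lambda^2\right)-Z,\qquad\|Z\|\le C\varphi(t).$$
Since $\int\tilde g''=\int g''$, we have $\int(\tilde f'')^2\le\int(f'')^2+Cb^2t$. Moreover $(\tilde f'')^4/\Lambda^2\le C(\lambda^4/\Lambda^2+b^2)$. \qed

\noindent{\it Proof of Lemma \ref{lem:upper}.}
Apply the boost with $\Lambda\sinh\theta=\lambda$. In rescaled units it reads $\tilde x=x\cosh\theta-\lambda p/\Lambda^2$ and $\tilde p=p\cosh\theta-\lambda x$. Since $2\Lambda^2(\cosh\theta-1)\le\lambda^2$, the image of $f$ has weight at least $H(f)+2\lambda\Delta_f-\lambda^2|I_f|$ in the image of $\Pi$. Its states lie in the box
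$$|x|\le C_1s,\qquad|p|\le C_1As^{3/4},\qquad|y|\le C_1As^{7/4}.$$
It is therefore enough to bound the supremum $X'\ge0$ of $H$ over the paths in this box.

Let $u_\pm=(\pm2C_1As,0,0)$. The cubics that join $u_\pm$ to states in the box have second derivative at most $Cs^{-1/4}$. Lemma \ref{lem:lower}, with $t=4C_1As$, gives
$$X'\le H(u_-,u_+)+CA\sqrt s+2Z,\qquad\|Z\|\le C\varphi(As)\le CA\sqrt s.$$
As $\E H(u_-,u_+)\le0$, we have $\pr{X'>h}\le1/2$ for some $h=CA\sqrt s$.

Let $x_0=-C_1s$. Let $x_{i+1}$ be the first $x$ such that some path in the box, with domain in $[x_i,x]$, has $H>h$. By the strong Markov property, $\pr{x_j\le C_1s}\le2^{-j}$. Along a path, $H$ increases only by jumps of size $1/\sigma$. So a path with $H>j(h+1/\sigma)$ contains $j$ consecutive pieces with $H>h$, which forces $x_j\le C_1s$. Since $1/\sigma\le\sqrt s$, the lemma follows. \qed

\noindent{\it Proof of Lemma \ref{lem:confine}.}
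For each $A'=2^iA\le\Lambda+1$ with $i\ge0$, apply Lemma \ref{lem:upper} with $s=1$, with $3A'$ in place of $A$, and with $\lambda\in\{0,\pm A'/2\}$. With probability at least $1-Ce^{-cA}$, each of these suprema is at most the corresponding $(A')^2/8$. This settles the case $\sup|f'|\le A$.

If $A'\le\sup|f'|\le2A'$, cut the path at a point where $|f'|=A'$. The slope of the first piece changes by at least $3A'/4$. Using $\lambda=\pm A'/2$ on that piece and $\lambda=0$ on the other, we get
$$H(f)\le\left(\tfrac18-\tfrac34+\tfrac14+\tfrac18\right)(A')^2\le-\sup|f'|^2/16.$$
\qed

\section{Proof of Lemma \ref{lem:good}}\label{app:good}

Let $m=12^4$, $\eps=1/(m(m+4))$ and $B=100C_0$. We first show that, with the required probability, the following hold for all $s\in[s_*,1]$. All functions here have domain in $[0,1]$, and they and their first derivatives are bounded by $BA$.
\begin{itemize}
\item[(U)] If $f$ is a path with $|I_f|\le s$ and $\osc f'\le BAs^{3/4}$, and if $|\lambda|\le BAs^{-1/4}$, then $H(f)\le-2\lambda\Delta_f+\lambda^2|I_f|+\eps A^2\sqrt s$.
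\item[(L)] If $g$ is a cubic from $u$ to $v$ of duration $s$ with $|g''|\le BAs^{-1/4}$, then $H(u,v)\ge-\int(g'')^2-\eps A^2\sqrt s$.
\end{itemize}
For fixed $\ell$, all the applications of Lemmas \ref{lem:lower}, \ref{lem:upper} and \ref{lem:confine} below are legitimate far enough along the sequence.

For (U), round $s$ up to a power of two and $\lambda$ to a multiple of $s^{-1/4}$. The latter costs $CA\sqrt s$. Each path then lies in one of $(A/s_*)^C$ translates of the boxes of Lemma \ref{lem:upper}, with parameters comparable to $s$ and $A$. Each of the suprema exceeds $A^{3/2}\sqrt s$ with probability at most $2e^{-c\sqrt A}$.

For (L), cut $g$ into $M=\lceil\sqrt A\,\rceil$ equal pieces. Apply Lemma \ref{lem:lower} to each, with $t$ of order $s/M$, $b$ of order $As^{-1/4}/M$ and $\lambda\in b\bbZ$. Again $(A/s_*)^C$ choices of parameters and translates suffice, and each variable $Z$ exceeds $\sqrt{At}$ with probability at most $2e^{-c\sqrt A}$. The total error is at most $CA\sqrt s+o(1)$ as $\Lambda\to\infty$.

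The union bounds succeed because $\sqrt A=\log^3\ell$, whereas $\log(A/s_*)=O(\log^2\ell)$. By Lemma \ref{lem:confine} we may also assume that every geodesic $f$ for $H_1$ has $|f|,|f'|\le A/2$.

Part (b) follows from (L). For part (a) we use an iteration of Campanato type. We show by induction on $s=m^{-j}$ that $\osc f'\le As^{3/4}$ on all intervals of length $s$. This holds for $s=1$. Assume it holds for some $s\ge s_*$, and take intervals $J\subset I\subset[0,1]$ with $|I|=s$ and $|J|\le s/m$.

Put $b=As^{-1/4}$, and let $g$ be the cubic with the same end states as $f|_I$. Then $|g''|\le10b$ and $|g'''|\le20b/s$. Let $\mathcal E=\int_I(g'')^2$. Since $g''$ is affine, $\mathcal E=\int_Ig''f''$. As $f|_I$ is a geodesic, (L) gives
$$H(f|_I)\ge-\mathcal E-\eps b^2s.$$

Take a uniformly shifted grid of mesh $s/m$. On each cell, replace the affine function $g''$ by its value at the center. Add $\xi b\mathbf 1_J$, where $\xi=\pm1$, and call the resulting step function $\lambda$. It has at most $m+3$ steps in $I$. At each point, its mean is $g''+\xi b\mathbf 1_J$ and its variance is at most $100b^2/m^2$. Applying (U) on each step and averaging over the grid, we get
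$$H(f|_I)\le-\mathcal E-2\xi b\int_J(f''-g'')+b^2s\left(\frac1m+\frac{100}{m^2}+(m+3)\eps\right).$$
Together the two bounds give $|\int_J(f''-g'')|\le2bs/m$. Hence
$$\left|\int_Jf''\right|\le12\,bs/m=A(s/m)^{3/4},$$
which completes the induction. Passing to intermediate lengths costs the factor $m^{3/4}=C_0$. Finally, the bound on $H(f|_J)$ is (U) with $\lambda=0$. \qed

\begin{thebibliography}{99}

\bibitem{AH} J.~Alexander and A.~Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. {\it Invent. Math.} 140 (2000).

\bibitem{Ale} K.~S. Alexander. A note on some rates of convergence in first-passage percolation. {\it Ann. Appl. Probab.} 3 (1993).

\bibitem{AC} E.~Arias-Castro. Interpolation of random hyperplanes. arXiv:math/0609340 (2006).

\bibitem{ADHT} E.~Arias-Castro, D.~L. Donoho, X.~Huo and C.~A. Tovey. Connect the dots: how many random points can a regular curve pass through? {\it Adv. Appl. Probab.} 37 (2005).

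\bibitem{AB} S.~Armstrong and A.~Bou-Rabee. Fluctuation bounds for rotationally invariant first-passage percolation. arXiv:2610.42124 (2026).

\bibitem{BDJ} J.~Baik, P.~Deift and K.~Johansson. On the distribution of the length of the longest increasing subsequence of random permutations. {\it J. Amer. Math. Soc.} 12 (1999).

\bibitem{BSS1} R.~Basu, V.~Sidoravicius and A.~Sly. Rotationally invariant first passage percolation: concentration and scaling relations. arXiv:2312.14143 (2023).

\bibitem{BSS2} R.~Basu, V.~Sidoravicius and A.~Sly. Rotationally invariant first passage percolation: breaking the $n/\log n$ variance barrier. arXiv:2604.01214 (2026).

\bibitem{BKS} I.~Benjamini, G.~Kalai and O.~Schramm. First passage percolation has sublinear distance variance. {\it Ann. Probab.} 31 (2003).

\bibitem{BW} B.~Bollob\'as and P.~Winkler. The longest chain among random points in Euclidean space. {\it Proc. Amer. Math. Soc.} 103 (1988).

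\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. A sharp concentration inequality with applications. {\it Random Structures Algorithms} 16 (2000).

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. {\it Constructive Approximation}. Springer, 1993.

\bibitem{FHH} D.~J. Field, A.~Hayes and R.~F. Hess. Contour integration by the human visual system: evidence for a local ``association field''. {\it Vision Research} 33 (1993).

\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik. A Bayesian proof of the spread lemma. {\it Random Structures Algorithms} 66 (2025).

\bibitem{Tsi} B.~Tsirelson. Scaling limit, noise, stability. In {\it Lecture Notes in Math.} 1840, Springer, 2004.

\end{thebibliography}

\end{document}
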